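\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{property}{Property}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\pe}{\tilde{\mathbf{p}}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\wind}{\boldsymbol{\eta}}
\newcommand{\aerr}{\tilde{\boldsymbol{\omega}}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\wmax}{\omega_{\max}}
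\DeclareMathOperator{\dist}{dist}

\title{Three Dimensional Moving Path Following with Limited Turn Rate: Exact Global Disturbance Margins for Flyable Paths of Bounded Diameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a vehicle with constant airspeed $v$ and a turn rate command limited to $\wmax$ that must follow a path moving, and possibly deforming, in three dimensions. For rigid paths and unlimited commands, Jain, Sousa and Aguiar gave a Moving Path Following (MPF) law with a regional Input-to-State Stability (ISS) guarantee. We obtain a global guarantee, with disturbance margins that depend on the path only through its drift speed $\nu$, a long-run rate of displacement. The path is assumed to be flyable with a turn rate uniformly below $\wmax$. It must also have either normal speed uniformly below $v$, or bounded diameter and $\nu<v$. A single switching law then respects the command limit and, from every initial position and attitude, is ISS for any wind bound below $v-\nu$ and any autopilot error bound below $\wmax$. For paths of bounded diameter both thresholds are exact: once either is reached, no controller keeps the error uniformly ultimately bounded. For such paths, flyability can also be replaced by the existence of one flight that approaches the path with turn rate to spare. Analytical examples include targets that are always faster than the vehicle.
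\end{abstract}

\section{Introduction}

\subsection{Motivation}

When a vehicle escorts a convoy or watches a ship, the curve it should fly is attached to something in motion. Steering onto such a curve is the Moving Path Following (MPF) problem \cite{oliveira2016}. The problem is particularly demanding for fixed-wing aircraft and single-propeller underwater vehicles, which can neither stop nor turn arbitrarily fast.

Two questions matter for these vehicles. From which initial states is the path reached? How much wind and how much autopilot error can be borne before the path is lost? A regional stability theorem answers both in part, and for one controller only. Here we seek a law that works from every initial state and whose disturbance margins no other controller can enlarge.

\subsection{Related Work}

The early MPF laws \cite{oliveira2016,oliveira2017} project the vehicle onto the path, which restricts its initial position. The restriction disappears when the speed of a virtual point on the path is used as an input. This device is due to Soetanto, Lapierre and Pascoal \cite{soetanto}, and was applied to planar MPF in \cite{wang}.

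The closest work is that of Jain, Sousa and Aguiar \cite{jain}, who combine the virtual point with the attitude design of \cite{xargay} in three dimensions. Their Theorem~1 states Input-to-State Stability (ISS) with respect to the autopilot error. It requires every point of the rigidly moving path to be slower than the vehicle, the initial heading error to be below $90^\circ$, the initial position error to lie in a prescribed ball, and the gains to satisfy an inequality involving these initial bounds. The command is not limited. Wind is discussed in a remark, without a bound on its admissible size.

Other results remove some of these restrictions. The heading law of Kai, Hamel and Samson \cite{kai} is almost globally stable as long as the projection onto the path is well defined, and Coates, Hamel and Fossen \cite{coates} give almost global guidance for stationary paths. Singularity-free guiding vector fields \cite{yao} have globally convergent integral curves. Chen and Zuo \cite{chen} extend them to moving paths, for a robot whose velocity can be assigned freely. Input saturation for stationary paths is considered in \cite{zhang}. In the plane, Matveev \emph{et al.} \cite{matveev} track moving boundaries under pointwise bounds on their motion. Xue and Yong \cite{xue} give sufficient bounds on the multiplicative disturbances that a planar Dubins vehicle can reject near a stationary path. We know of no earlier result that gives global ISS for three dimensional MPF under a turn rate limit, or that identifies the exact disturbance margins.

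Several tools below are borrowed. The desired direction is a normalized sum of a feedforward direction and a saturated error, in the spirit of \cite{kai,yao}. Continuous feedback cannot stabilize a heading globally \cite{bhat}, while hybrid feedback can \cite{casau}. We use sampled discontinuous feedback, following \cite{clarke}. Switching between a local and a global controller is a standard idea \cite{prieur}, as is ISS with restrictions on the inputs \cite{teel}. Step~3 of the main proof adapts the classical persistency of excitation argument \cite{morgan}.

\subsection{Contributions}

We attach to a moving path a drift speed $\nu$ and show that it governs the robustness of MPF. With $v$ the airspeed and $\wmax$ the command limit, the results differ from the theorem of \cite{jain} as follows.
\begin{enumerate}
\item The ISS estimate holds from every position and attitude, and the command never exceeds $\wmax$. The limit may be arbitrarily close to, but must exceed, the turn rate needed on the path (Theorem~\ref{th:main}).
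\item The path may deform. Besides being flyable, it needs only a normal speed uniformly below $v$, or bounded diameter and $\nu<v$.
\item The estimate holds for every wind bound $W<v-\nu$ and every autopilot error bound $D<\wmax$. The law does not know $W$ or $D$. For paths of bounded diameter, no controller tolerates any other pair $(W,D)$, and none guarantees a closing speed above $v-\nu-W$, while our law guarantees every smaller one (Theorem~\ref{th:converse}).
\item For paths of bounded diameter, we give a necessary and sufficient condition for robust global convergence with turn rate to spare. It allows most of the path to be unflyable (Corollary~\ref{cor:one}).
\end{enumerate}
As in \cite{jain}, the model is kinematic, the state is measured, and the autopilot error is an external signal. Unlike the command of \cite{jain}, ours has jumps. Remark~\ref{rem:top} shows that a global estimate requires some discontinuity.

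Section~\ref{sec:problem} sets up the error kinematics and the problem. Section~\ref{sec:main} contains the control law, its analysis and the converse results. Section~\ref{sec:examples} works out three examples, and Section~\ref{sec:conclusion} lists what remains open.

\noindent\textit{Definitions and Notations --} We write $\|\cdot\|$ for the Euclidean or induced norm, $\|\cdot\|_\infty$ for the essential supremum of a signal, and $\angle(\cdot,\cdot)\in[0,\pi]$ for the angle between unit vectors. The matrix $\widehat{\ba}$ is defined by $\widehat{\ba}\by=\ba\times\by$. Differential equations are understood in the Carath\'eodory sense, signals are right-continuous at resets, and $1/\infty=0$.

\section{MPF Problem Formulation}\label{sec:problem}

Let $\bp\in\mathbb{R}^3$ be the position of the vehicle, and let the unit vector $\bw$ be the first axis of its wind frame. In inertial coordinates,
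\begin{equation}\label{eq:model}
\dot{\bp}=v\bw+\wind,\qquad \dot{\bw}=(\bu+\aerr)\times\bw .
\end{equation}
The airspeed $v>0$ is constant. The wind $\wind$ and the autopilot error $\aerr$ are unknown bounded measurable signals. The command must satisfy
\begin{equation}\label{eq:limit}
\bu\cdot\bw=0,\qquad \|\bu\|\le\wmax,
\end{equation}
where $\wmax\in(0,\infty]$. The components of $\bu$ along the other two axes of the wind frame are the autopilot references of \cite{jain}. Rotation about $\bw$ plays no role.

A \emph{moving path} is a $C^1$ map $\bp_f:\mathbb{R}\times[0,\infty)\to\mathbb{R}^3$ such that $\partial_t\bp_f$ is bounded and $\bff:=\partial_s\bp_f$ satisfies $\|\bff\|\le1$. The rigid case of \cite{jain} is $\bp_f(s,t)=\bp_t(t)+R_T^I(t)\bp_d(s)$, where $(\bp_t,R_T^I)$ is the pose of a target and $s$ is arc length. Put
\[
\Gamma_t:=\{\bp_f(s,t):s\in\mathbb{R}\},\qquad \Lambda:=\sup_{t\ge0}\operatorname{diam}\Gamma_t .
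\]
The path has \emph{bounded diameter} if $\Lambda<\infty$. Every rigid closed path has this property, however far it travels.

\subsection{MPF Position Error Kinematics}

The controller moves a virtual point $\bp_f(s(t),t)$ through the input $\dot s$, and may reset $s$ at isolated instants. Between resets, the position error $\pe:=\bp-\bp_f(s,t)$ obeys
\begin{equation}\label{eq:poserr}
\dot{\pe}=v\bw-\partial_t\bp_f-\dot s\,\bff+\wind .
\end{equation}

\subsection{MPF Attitude Error Kinematics}

By \eqref{eq:poserr}, an undisturbed vehicle stays at a virtual point with progression $\dot s=\lambda(s,t)$ exactly when its heading equals
\begin{equation}\label{eq:wd}
\bw_d(s,t):=\frac1v\left(\partial_t\bp_f+\lambda\bff\right).
\end{equation}
This vector must therefore have unit length. For an arbitrary progression,
\begin{equation}\label{eq:wddot}
\dot{\bw}_d=(\partial_t\bw_d+\lambda\partial_s\bw_d)+(\dot s-\lambda)\partial_s\bw_d ,
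\end{equation}
and the norm of the first term is the turn rate needed on the path. We measure the total MPF error by
\[
x:=\|\pe\|+\angle(\bw,\bw_d).
\]
The attitude error in \cite{jain} refers to a direction within $O(\|\pe\|)$ of $\bw_d$, so the errors used there are at most a constant times $x$.

To compare with all other designs, call a \emph{controller} any causal rule that produces a measurable command satisfying \eqref{eq:limit} from the history of $(\bp,\bw)$, and whose closed-loop solutions exist and can be continued under every disturbance. It may know the whole future of the path. A controller \emph{tolerates} the pair $(W,D)$ if there are a constant $B$ and finite times $T(r)$, $r\ge0$, such that
\begin{equation}\label{eq:tolerate}
\dist(\bp(t_0),\Gamma_{t_0})\le r\quad\Longrightarrow\quad \dist(\bp(t),\Gamma_t)\le B\ \text{ for } t\ge t_0+T(r).
\end{equation}
This is required for all $t_0\ge0$, all initial headings, and all solutions with $\|\wind\|_\infty\le W$ and $\|\aerr\|_\infty\le D$. It is a weaker demand than global ISS.

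\begin{problem}[Global Moving Path Following]
Find laws for $s$ and $\bu$, subject to \eqref{eq:limit}, that make $x$ ISS with respect to $(\wind,\aerr)$ from every initial state. Determine the pairs $(W,D)$ that can be tolerated.
\end{problem}

\section{Global 3D Moving Path Following}\label{sec:main}

\begin{assume}[Flyable path]\label{as:fly}
There is a bounded continuous function $\lambda(s,t)$ for which \eqref{eq:wd} is a $C^1$ field of unit vectors with
\[
L:=\sup\|\partial_s\bw_d\|<\infty,\qquad \omega_*:=\sup\|\partial_t\bw_d+\lambda\partial_s\bw_d\|<\wmax .
\]
If $\bp_f$ does not depend on $s$, it is enough that $\bw_d$ be Lipschitz in $t$. We then set $\partial_t\bw_d=0$ on the null set where the derivative does not exist.
\end{assume}

Apart from regularity and the strictness of $\omega_*<\wmax$, this says only that the error can be kept at zero from any point of the path.

\begin{definition}[Drift speed]
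The \emph{displacement function} and the \emph{drift speed} of a moving path are
\[
\ell(T):=\sup_{s\in\mathbb{R},\,t\ge0}\dist\big(\bp_f(s,t),\Gamma_{t+T}\big),\qquad \nu:=\inf_{T>0}\frac{\ell(T)}{T}.
\]
\end{definition}

\begin{assume}\label{as:speed}
At least one of the following holds:
\begin{enumerate}
\item[(a)] $|\bw_d\cdot\bff|\ge\mu$ everywhere, for some $\mu>0$;
\item[(b)] the path has bounded diameter and $\nu<v$.
\end{enumerate}
\end{assume}

\begin{property}\label{pr:drift}
(i) For every moving path, $\ell(T)/T\to\nu$ as $T\to\infty$.

(ii) Under Assumptions~\ref{as:fly} and \ref{as:speed}(a), $\ell(T)\le vT\sqrt{1-\mu^2}$. Hence $\nu<v$ in both cases of Assumption~\ref{as:speed}.

(iii) Let $\bp_f$ be $C^2$ with bounded second derivatives and $\|\bff\|=1$. Suppose that its normal velocity $\mathbf{v}_\perp:=\partial_t\bp_f-(\partial_t\bp_f\cdot\bff)\bff$ satisfies $\sup\|\mathbf{v}_\perp\|<v$. Then $\lambda$ can be chosen so that $\omega_*<\infty$ and Assumptions~\ref{as:fly} and \ref{as:speed}(a) hold for every $\wmax>\omega_*$.
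\end{property}

\begin{proof}
(i) We have $\ell(T)\le T\sup\|\partial_t\bp_f\|$, and $\ell$ is subadditive by the triangle inequality. Thus $\ell(T)\le (T/T_1)\ell(T_1)+T_1\sup\|\partial_t\bp_f\|$ for every $T_1>0$, which gives the limit.

(ii) Along a solution of $\dot s=\lambda-v\,\bw_d\cdot\bff$, the point $\bp_f(s,t)$ has velocity $v(\bw_d-(\bw_d\cdot\bff)\bff)$. Since $\|\bff\|\le1$, its squared speed is at most $v^2(1-\mu^2)$.

(iii) Take $\lambda=\sqrt{v^2-\|\mathbf{v}_\perp\|^2}-\partial_t\bp_f\cdot\bff$. Then $v\bw_d=\mathbf{v}_\perp+\sqrt{v^2-\|\mathbf{v}_\perp\|^2}\,\bff$ has length $v$. The square root is bounded away from zero, so $\bw_d$ has bounded derivatives and $\inf\bw_d\cdot\bff>0$.
\end{proof}

The field in (iii) is the steady-state direction of \cite{jain}. For a rigid closed path, $\ell(T)$ differs from $\sup_t\|\bp_t(t+T)-\bp_t(t)\|$ by a bounded amount. In that case $\nu$ is the worst long-run net speed of the target, and it is unaffected by rotation and by bounded detours.

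We now define the control law. Choose any $\alpha,h,\Delta>0$. Then choose $\epsilon\in(0,\frac12]$ and $b\in(0,\infty)$ such that
\begin{equation}\label{eq:gains}
\frac{\omega_*+\epsilon v(L+3/\alpha)}{1-\epsilon}+b\le\wmax ,
\end{equation}
and a switching radius $r_*>0$ such that
\begin{equation}\label{eq:radius}
r-\ell(r/v)\ge2K\quad\text{for all } r\ge r_*,\qquad K:=\Delta+10v\left(h+\frac{\pi}{b}\right).
\end{equation}
These choices are possible because $\omega_*<\wmax$ and $\nu<v$. Note that $r_*\ge2K$. In case (a) one may take $r_*=4K/\mu^2$.

The basic operation is an \emph{attitude step} with duration $\tau$, cap $\beta$, desired direction $\bd(t)$ and feedforward $\Om(t)$. Write $\theta:=\angle(\bw,\bd)$. At the starting time $\bar t$, let $\bn$ be the unit vector along $\bw\times\bd$, or any unit vector orthogonal to $\bw$ if this product is zero. During the step apply
\begin{equation}\label{eq:u}
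\bu=(I-\bw\bw^\top)(\Om+\ba),\qquad \dot{\ba}=\Om\times\ba,\qquad \ba(\bar t)=\min\{\beta,\theta(\bar t)/\tau\}\,\bn .
\end{equation}

Decisions are made at times $t_0<t_1<\cdots$, according to the value of $r_j:=\|\pe(t_j)\|$.

\smallskip
\noindent\textit{Following step, used if $r_j\le r_*$ --} Set $t_{j+1}=t_j+h$ and perform one attitude step with $\tau=h$, $\beta=b$ and
\begin{gather}
\sig=\frac{\epsilon\,\pe}{\sqrt{\alpha^2+\|\pe\|^2}},\qquad \dot s=\lambda+v\,\bff\cdot\sig,\qquad \bd=\frac{\bw_d-\sig}{m},\qquad m=\|\bw_d-\sig\|,\label{eq:follow}\\
\Om=\frac1m\,\bd\times\left(\partial_t\bw_d+\dot s\,\partial_s\bw_d-J\mathbf{g}\right),\qquad \mathbf{g}=v\big(\bw-\bw_d-(\bff\cdot\sig)\bff\big).\label{eq:ff}
\end{gather}
Here $J=\partial\sig/\partial\pe$.

\smallskip
\noindent\textit{Transit leg, used if $r_j>r_*$ --} Set $T_j=r_j/v$ and $t_{j+1}=t_j+T_j$. Divide the leg into $\lceil T_j^2/h^2\rceil$ attitude steps of equal duration, all with
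\begin{equation}\label{eq:leg}
\beta=\wmax,\qquad \bd=-\pe(t_j)/r_j,\qquad \Om=0,\qquad \dot s=\lambda .
\end{equation}
At the end of the leg, \emph{relocate} the virtual point: if the inequality $\|\pe\|\le\dist(\bp,\Gamma_t)+\Delta$ fails, reset $s$ to any value for which it holds.

\smallskip
A leg thus flies to the place where the virtual point was when the leg began. Relocation never increases $\|\pe\|$ and needs no unique nearest point. No reset ever occurs if $\Delta\ge\Lambda$. Apart from the constants in \eqref{eq:gains} and \eqref{eq:radius}, the law uses only the present position and derivatives of the path.

\begin{theorem}[Global Moving Path Following Control]\label{th:main}
Let Assumptions~\ref{as:fly} and \ref{as:speed} hold, and apply the law \eqref{eq:gains}--\eqref{eq:leg}. Fix any
\begin{equation}\label{eq:rect}
0\le W<v-\nu,\qquad 0\le D<\wmax,
\end{equation}
and any $c\in(0,v-\nu-W)$. There are positive constants $M,\kappa,G,B$, with $M$ and $\kappa$ independent of $D$, that have the following property. For all $t_0\ge0$, all initial values of $\bp,\bw,s$, and all disturbances with $\|\wind\|_\infty\le W$ and $\|\aerr\|_\infty\le D$, solutions exist on $[t_0,\infty)$. Each of them satisfies \eqref{eq:limit} and
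\begin{gather}
x(t)\le Mx(t_0)\exp\left(-\frac{\kappa(t-t_0)}{1+x(t_0)}\right)+G\big(\|\wind\|_\infty+\|\aerr\|_\infty\big)\quad\text{for } t\ge t_0,\label{eq:iss}\\
\|\pe(t)\|\le B\quad\text{for } t\ge t_0+\|\pe(t_0)\|/c .\label{eq:closing}
\end{gather}
\end{theorem}

\begin{proof}
The letter $C$ denotes positive constants that may change from line to line. They may depend on the path, the vehicle and design parameters, $W$ and $c$, but not on $D$, the initial data or the disturbances. A \emph{run} is a sequence of consecutive following steps.

\smallskip
\noindent\textit{Step 1: Command limit and existence of solutions --} In a following step, $\|\sig\|<\epsilon$, $\|J\|\le\epsilon/\alpha$, $\|\mathbf{g}\|\le3v$ and $1-\epsilon\le m\le1+\epsilon$. By \eqref{eq:wddot} and \eqref{eq:ff}, $\|\Om\|$ is at most the first term of \eqref{eq:gains}. Since $\|\ba\|$ is constant during an attitude step, $\|\bu\|\le\|\Om\|+b\le\wmax$. In a leg, $\|\bu\|\le\|\ba\|\le\wmax$. This proves \eqref{eq:limit}.

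On each attitude step the closed loop is a Carath\'eodory system in which $\dot{\bp}$, $\dot s$, $\bw$ and $\ba$ are bounded, so solutions extend over the whole step. Each leg has finitely many attitude steps, and $t_{j+1}-t_j\ge h$ because $r_*>vh$. Hence solutions extend to $[t_0,\infty)$.

\smallskip
\noindent\textit{Step 2: Attitude error --} In a following step $\dot{\pe}=\mathbf{g}+\wind$, and differentiating $\bd$ gives
\[
\dot{\bd}=\Om\times\bd+\bxi,\qquad \bxi=-\frac1m(I-\bd\bd^\top)J\wind,\qquad \|\bxi\|\le\|\wind\|/\alpha .
\]
In a leg the first equation holds with $\bxi=0$. In both cases $\dot{\bw}=(\Om+\ba+\aerr)\times\bw$. Suppose that $\|\aerr\|+\|\bxi\|\le E$ almost everywhere, where $E<\beta$.

Consider one attitude step, and shift time so that it starts at $0$. Let $\dot S=\widehat{\Om}S$ with $S(0)=I$, and let $U(t)=\exp(t\,\widehat{\ba}(0))$. Then $\ba=S\ba(0)$, and the rotation $SU$ has angular velocity $\Om+\ba$. The unit vectors $(SU)^\top\bw$ and $S^\top\bd$ therefore move with speeds at most $\|\aerr\|$ and $\|\bxi\|$. It follows that
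\[
\angle\big(\bw,SU\bw(0)\big)+\angle\big(S\bd(0),\bd\big)\le Et .
\]
The rotation $U$ moves $\bw(0)$ along a shortest arc towards $\bd(0)$, and does not pass $\bd(0)$ for $t\le\tau$. By the triangle inequality,
\[
\theta(t)\le\theta(0)-t\min\{\beta,\theta(0)/\tau\}+Et,\qquad 0\le t\le\tau .
\]
The right side is affine in $t$. At $t=\tau$ it equals $\max\{\theta(0)-(\beta-E)\tau,\,E\tau\}$. The direction $\bd$ is continuous throughout a run and throughout a leg, so we can iterate. For a run or leg that starts at $\bar t$, and for as long as it lasts,
\begin{equation}\label{eq:theta}
\theta(t)\le\max\{\theta(\bar t),E\tau\},\qquad\text{and}\qquad \theta(t)\le E\tau\ \text{ for } t\ge\bar t+\tau+\frac{\pi}{\beta-E}.
\end{equation}

\smallskip
\noindent\textit{Step 3: Position error during a run --} Write $\dot{\pe}=\mathbf{F}+\bchi$, where
\[
\mathbf{F}=v\big(\bd-\bw_d-(\bff\cdot\sig)\bff\big),\qquad \bchi=v(\bw-\bd)+\wind,
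\]
and put $Q:=\big(\|\bd-\bw_d\|^2+(\bff\cdot\sig)^2\big)^{1/2}$. From $\sig=\bw_d-m\bd$ we obtain
\begin{equation}\label{eq:identity}
\sig\cdot(\bd-\bw_d)=-\frac{1+m}{2}\|\bd-\bw_d\|^2,\qquad \|\bw_d\times\sig\|\le m\|\bd-\bw_d\| .
\end{equation}
Since $\frac12\le m\le\frac32$, this gives
\begin{equation}\label{eq:Q}
\sig\cdot\mathbf{F}\le-\tfrac34vQ^2,\qquad \|\mathbf{F}\|\le2vQ,\qquad \|\bw_d\times\sig\|+|\bff\cdot\sig|\le2Q .
\end{equation}
The vector $\pe$ is $\sig$ times a scalar that is at least $\alpha/\epsilon$. With $k:=3v\alpha/(2\epsilon)$, almost everywhere,
\begin{equation}\label{eq:energy}
\frac{d}{dt}\|\pe\|^2\le-kQ^2+2\|\pe\|\,\|\bchi\|,\qquad \frac{d}{dt}\|\pe\|\le\|\bchi\|\le3v .
\end{equation}
In particular, $\|\pe\|\le\bar r:=r_*+3vh$ during every following step.

We claim that there are $T>0$ and $\rho\in(0,1)$ such that, whenever $[t,t+T]$ lies in a run,
\begin{equation}\label{eq:contract}
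\|\pe(t+T)\|\le\rho\|\pe(t)\|+C\int_t^{t+T}\|\bchi\| .
\end{equation}
In case (a) of Assumption~\ref{as:speed}, take $T=h$. In case (b), use Property~\ref{pr:drift}(i) to choose $T$ and $\gamma>0$ with $\ell(T)+\Lambda\le(1-2\gamma)vT$. All integrals in the rest of this step are over $[t,t+T]$. Set
\[
r=\|\pe(t)\|,\qquad X=\int\|\bchi\|,\qquad Y=\Big(\int Q^2\Big)^{1/2}.
\]
Integrate the second inequality of \eqref{eq:energy} and insert the result in the first. This yields
\begin{equation}\label{eq:window}
\|\pe(t+T)\|^2\le(r+X)^2-kY^2 .
\end{equation}
The main point is the bound
\begin{equation}\label{eq:observe}
r\le C_1(X+Y)
\end{equation}
with a fixed constant $C_1$. To prove it, assume $r>0$, and put $\sig_0=\sig(t)$ and $\bn=\sig_0/\|\sig_0\|$. On the window, $\|\sig-\sig_0\|\le(\epsilon/\alpha)(2v\sqrt T\,Y+X)$. The last inequality of \eqref{eq:Q} then gives
\[
\|\sig_0\|\,\mathcal{I}\le C(X+Y),\qquad \mathcal{I}:=\int\big(\|\bw_d\times\bn\|+|\bff\cdot\bn|\big).
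\]
As $\|\sig_0\|\ge\epsilon r/\sqrt{\alpha^2+\bar r^2}$, a uniform positive lower bound on $\mathcal{I}$ implies \eqref{eq:observe}.

In case (a), decompose $\bn$ along and across $\bw_d$. This gives
\[
|\bff\cdot\bn|\ge\mu|\bw_d\cdot\bn|-\|\bw_d\times\bn\|\ge\mu-2\|\bw_d\times\bn\|,
\]
so $\mathcal{I}\ge\mu T/2$.

In case (b), if $Y\ge\gamma\sqrt T$, then \eqref{eq:observe} follows from $r\le\bar r$. Suppose instead that $Y<\gamma\sqrt T$. The virtual point has velocity $v(\bw_d+(\bff\cdot\sig)\bff)$, and its net displacement over the window is at most $\ell(T)+\Lambda$. Hence
\[
\Big\|\int\bw_d\Big\|\le(1-2\gamma)T+\sqrt T\,Y\le(1-\gamma)T .
\]
The continuous function $\bw_d\cdot\bn$ attains its mean value. At such an instant $|\bw_d\cdot\bn|\le1-\gamma$, and so $\|\bw_d\times\bn\|\ge\gamma$. By \eqref{eq:wddot}, $\|\dot{\bw}_d\|\le\omega_*+vL$. Thus $\|\bw_d\times\bn\|\ge\gamma/2$ on a subinterval whose length has a uniform positive lower bound. This bounds $\mathcal{I}$ from below and completes the proof of \eqref{eq:observe}.

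Enlarge $C_1$ so that $k<4C_1^2$, and set $\rho=\sqrt{1-k/(4C_1^2)}$. If $X\le r/(2C_1)$, then $Y\ge r/(2C_1)$, and \eqref{eq:window} gives $\|\pe(t+T)\|\le\rho r+X/\rho$. Otherwise, $\|\pe(t+T)\|\le r+X\le(2C_1+1)X$. This proves \eqref{eq:contract}.

\smallskip
\noindent\textit{Step 4: Transit legs and ultimate bound --} During a leg, $\dot{\pe}=v(\bw-\bw_d)+\wind$. Therefore $\|\pe\|\le4r_j$ on $[t_j,t_{j+1}]$. The point $\by=\bp(t_j)+vT_j\bd$ belongs to $\Gamma_{t_j}$, and
\[
\bp(t_{j+1})-\by=\int_{t_j}^{t_{j+1}}\big(v(\bw-\bd)+\wind\big).
\]
The attitude steps of the leg have duration $\tau\le h^2/T_j\le h$. Use \eqref{eq:theta} with $E=D$, the bound $\|\bw-\bd\|\le\min\{2,\theta\}$, and $\dist(\by,\Gamma_{t_{j+1}})\le\ell(T_j)$. After relocation,
\begin{equation}\label{eq:legbound}
r_{j+1}\le\ell(T_j)+\|\wind\|_\infty T_j+A(D),\qquad A(D):=\Delta+2v\Big(h+\frac{\pi}{\wmax-D}\Big)+vDh^2 .
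\end{equation}
Since $\nu+W<v-c$, Property~\ref{pr:drift}(i) provides a radius $r_D\ge\bar r$ such that
\[
r_j>r_D\quad\Longrightarrow\quad r_{j+1}\le(v-c)T_j=r_j-c\,(t_{j+1}-t_j).
\]
Hence there is a first index $N$ with $r_N\le r_D$, and $t_N\le t_0+r_0/c$. If $r_j\le r_D$, then $r_{j+1}\le4r_D$. If $r_j>r_D$, then $r_{j+1}\le r_j$. By induction, $r_j\le4r_D$ for all $j\ge N$. Consequently
\begin{equation}\label{eq:coarse}
\|\pe(t)\|\le4r_0\ \text{ for } t\le t_N,\qquad \|\pe(t)\|\le16r_D\ \text{ for } t\ge t_N .
\end{equation}
This proves \eqref{eq:closing} with $B=16r_D$.

\smallskip
\noindent\textit{Step 5: Small disturbances --} Let $\delta=\|\wind\|_\infty+\|\aerr\|_\infty$. Choose $\delta_0>0$ so that $\delta\le\delta_0$ implies
\begin{equation}\label{eq:small}
E:=\|\aerr\|_\infty+\frac{\|\wind\|_\infty}{\alpha}\le\min\Big\{\frac b2,\frac1h\Big\},\qquad \|\wind\|_\infty\frac rv\le\frac{r-\ell(r/v)}{2}\ \text{ for all } r\ge r_* .
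\end{equation}
The second condition can be met because $(r-\ell(r/v))/r$ is at least $2K/r$ and tends to $1-\nu/v>0$. Assume $\delta\le\delta_0$ throughout this step, and put
\[
t_a=h+\frac{2\pi}{b},\qquad H=3vt_a+vh=4vh+\frac{6\pi v}{b}.
\]
Since $\wmax\ge b$, we have $A(\|\aerr\|_\infty)\le\Delta+3vh+4\pi v/b=K-H-3vh$. Apply \eqref{eq:legbound} with $\|\aerr\|_\infty$ in place of $D$. By \eqref{eq:radius} and \eqref{eq:small}, every leg satisfies
\begin{equation}\label{eq:gain}
r_{j+1}\le r_j-H-3vh .
\end{equation}

Next consider a run that starts at $\bar t$. By \eqref{eq:theta}, after time $\bar t+t_a$ we have $\theta\le Eh$, and hence $\|\bchi\|\le C\delta$. Iterate \eqref{eq:contract}, and use \eqref{eq:energy} on the last incomplete window. While the run lasts,
\begin{equation}\label{eq:run}
\|\pe(t)\|\le\rho^{\lfloor(t-\bar t-t_a)/T\rfloor}\|\pe(\bar t+t_a)\|+C_2\delta,\qquad t\ge\bar t+t_a .
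\end{equation}
The constant $C_2$ does not depend on $\delta_0$, so we may decrease $\delta_0$ until $C_2\delta_0\le vh$. Then \eqref{eq:energy} and \eqref{eq:run} give $\|\pe\|\le\|\pe(\bar t)\|+H$ throughout the run. Therefore, if $\|\pe(\bar t)\|\le r_*-H$ at a decision time $\bar t$, no leg is flown afterwards.

In that case we can estimate $x$. By \eqref{eq:identity}, $\|\bd-\bw_d\|\le\frac43\|\sig\|$, so $|\theta-\angle(\bw,\bw_d)|\le C\|\pe\|$. On $[\bar t,\bar t+t_a]$, \eqref{eq:theta} bounds $\theta$ and $\|\bchi\|$ by $C(x(\bar t)+\delta)$, and \eqref{eq:energy} gives a bound of the same form for $\|\pe\|$. Afterwards we use \eqref{eq:run} and $\theta\le Eh$. With $\kappa=-(\ln\rho)/T$, we obtain
\begin{equation}\label{eq:local}
x(t)\le Cx(\bar t)e^{-\kappa(t-\bar t)}+C\delta,\qquad t\ge\bar t .
\end{equation}

It remains to show that such a decision time is reached. Apply Step~4 with $D=b/2$. By time $t_0+r_0/c$ there is a decision time with $r_j\le r_{b/2}$. By \eqref{eq:gain}, at most $r_{b/2}/H$ legs, each of duration at most $r_{b/2}/v$, precede the next run. Since $r_*-H>vh$, \eqref{eq:run} shows that within a bounded time this run either reaches a decision time with $r_j\le r_*-H$, or ends. If it ends, then $r_*<r_j\le r_*+3vh$. One more leg, of duration at most $\bar r/v$, then gives $r_{j+1}\le r_*-H$ by \eqref{eq:gain}. So \eqref{eq:local} holds for some decision time
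\begin{equation}\label{eq:entry}
\bar t\le t_0+r_0/c+C .
\end{equation}

\smallskip
\noindent\textit{Step 6: ISS estimate --} Let $x_0=x(t_0)\ge r_0$ and $\phi(t)=\exp(-\kappa(t-t_0)/(1+x_0))$. There are three cases.

If $\delta>\delta_0$, note that $\phi\ge e^{-\kappa/c}$ on $[t_0,t_N]$. Then \eqref{eq:coarse} gives $x(t)\le4e^{\kappa/c}x_0\phi(t)+(B+\pi)\delta/\delta_0$.

If $\delta\le\delta_0$ and $r_0\le r_*-H$, use \eqref{eq:local} with $\bar t=t_0$.

If $\delta\le\delta_0$ and $r_0>r_*-H$, then $x_0$ is bounded away from zero, and \eqref{eq:coarse} with $D=b/2$ gives $x(t)\le Cx_0$ for all $t$. By \eqref{eq:entry}, $\phi(\bar t)\ge1/C$. Hence $x(t)\le Cx_0\phi(t)$ for $t\le\bar t$. For $t\ge\bar t$, use \eqref{eq:local} and $e^{-\kappa(t-\bar t)}\le\phi(t)/\phi(\bar t)$.

Each case gives \eqref{eq:iss}, and $D$ enters only through $B$.
\end{proof}

Without disturbances, \eqref{eq:iss} gives uniform global asymptotic stability and local exponential stability. Applied from later and later decision times, it also gives $x\to0$ whenever the disturbances tend to zero.

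\begin{remark}
If $\wmax=\infty$ and Assumption~\ref{as:speed}(a) holds, then \eqref{eq:gains} is void and the proof does not use the finiteness of $L$ or $\omega_*$. Theorem~\ref{th:main} thus gives global ISS, for autopilot errors of any size, on every $C^2$ path that meets the speed assumption of \cite{jain} with a uniform margin. A strict inequality at each instant is not enough, here or in \cite{jain}. On a straight line translating sideways at speed $v(1-\frac12e^{-t})$, a vehicle can gain at most the distance $v/2$ over all time.
\end{remark}

\begin{remark}\label{rem:top}
As in \cite{bhat}, no law whose solutions are continuous in time and initial heading can achieve \eqref{eq:iss}. Fix the other initial data and remove the disturbances. The map $\bw(t_0)\mapsto\bw(t)$ would be homotopic to the identity of the sphere. The map $\bw(t_0)\mapsto\bw_d(s(t),t)$ factors through $\mathbb{R}$ and so has degree zero. Maps of different degrees are antipodal somewhere. For every $t$, some initial heading would therefore give $x(t)\ge\pi$.
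\end{remark}

The next result applies to all controllers and does not use Assumptions~\ref{as:fly} and \ref{as:speed}.

\begin{theorem}[Limits of Moving Path Following]\label{th:converse}
Suppose that some controller tolerates $(W,D)$.
\begin{enumerate}
\item[(i)] If the path has bounded diameter, then $W<v-\nu$ and $D<\wmax$. Moreover, \eqref{eq:tolerate} cannot hold with $T(r)=r/c+O(1)$ for any $c>v-\nu-W$.
\item[(ii)] For a path of any diameter, if $\nu>0$ and $\wmax<\infty$, then $W\le v-\nu$ and $D\le\wmax$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: Wind, for bounded diameter --} Let $r,T>0$. Since $\ell(T)\ge\nu T$, there are $t_0$ and $\by\in\Gamma_{t_0}$ with $\dist(\by,\Gamma_{t_0+T})\ge\nu T-1$. Take $\by_1\in\Gamma_{t_0+T}$ and a unit vector $\bn$ with $\by_1-\by=\|\by_1-\by\|\bn$. Start the vehicle at $\by-r\bn$ in the constant wind $\wind=-W\bn$, with $\aerr=0$. Then $\bn\cdot\dot{\bp}\le v-W$, so
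\[
\dist(\bp(t_0+T),\Gamma_{t_0+T})\ge\bn\cdot\big(\by_1-\bp(t_0+T)\big)-\Lambda\ge r-(v-\nu-W)T-\Lambda-1 .
\]
For $T\ge T(r)$, the left side is at most $B$. Hence $(v-\nu-W)T\ge r-B-\Lambda-1$ for all such $T$. Letting $r\to\infty$ proves $W<v-\nu$ and the assertion about $c$.

\smallskip
\noindent\textit{Step 2: Autopilot error, for bounded diameter --} Suppose that $D\ge\wmax$. Take a straight flight in still air from a point of $\Gamma_0$, and let $\bu$ be the command that the controller produces along it. This flight solves \eqref{eq:model} with the admissible error $\aerr=-\bu$. Its distance from $\Gamma_T$ is at least $vT-\ell(T)-\Lambda$. This tends to infinity, because $\nu<v$ by Step~1, and contradicts \eqref{eq:tolerate}.

\smallskip
\noindent\textit{Step 3: Arbitrary diameter --} Start at any time $t_0$ and at any point of $\Gamma_{t_0}$. Let $W_1=\min\{W,v\}$, $\tau>0$ and $\aerr=0$. On each interval $[t_0+i\tau,t_0+(i+1)\tau)$ apply the wind $-W_1\bw(t_0+i\tau)$. The ground speed is then at most $v_1=v-W_1+W_1\wmax\tau$. By \eqref{eq:tolerate}, $\ell(T)\le v_1T+B$ for $T\ge T(0)$. Letting $T\to\infty$ and then $\tau\to0$ gives $\nu\le v-W_1$. As $\nu>0$, this forces $W_1=W$, so $W\le v-\nu$.

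If $D>\wmax$, take a circular flight in still air from the same starting point, with constant angular velocity $\boldsymbol{\omega}_0$ of norm $D-\wmax$. It solves \eqref{eq:model} with the admissible error $\aerr=\boldsymbol{\omega}_0-\bu$. Hence $\ell(T)\le2v/(D-\wmax)+B$ for $T\ge T(0)$, which contradicts $\nu>0$.
\end{proof}

If $s(t_0)$ is initialized by a relocation, \eqref{eq:closing} implies \eqref{eq:tolerate} with $T(r)=(r+\Delta)/c$. For a flyable path of bounded diameter, the pairs that can be tolerated are therefore exactly those in \eqref{eq:rect}, and one law tolerates them all. In particular, the two margins do not trade off against each other. The autopilot margin is the full limit $\wmax$, however small the reserve $\wmax-\omega_*$ may be.

For paths of bounded diameter, Assumption~\ref{as:fly} can be reduced to the existence of one suitable flight.

\begin{corollary}\label{cor:one}
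For any moving path of bounded diameter, the following are equivalent.
\begin{enumerate}
\item[(A)] We have $\nu<v$, and there is a $C^1$ curve $\bq:[0,\infty)\to\mathbb{R}^3$ such that $\|\dot{\bq}\|=v$, the heading $\dot{\bq}/v$ is Lipschitz with constant less than $\wmax$, and $\dist(\bq(t),\Gamma_t)\to0$.
\item[(B)] Some controller tolerates $(0,0)$ and, without disturbances, achieves $\dist(\bp(t),\Gamma_t)\to0$ and $\limsup_{t\to\infty}\|\bu\|<\wmax$ from every initial state.
\end{enumerate}
When these hold, the controller in (B) can be chosen to tolerate every pair in \eqref{eq:rect} and to satisfy \eqref{eq:iss} with $x=\|\bp-\bq\|+\angle(\bw,\dot{\bq}/v)$.
\end{corollary}

\begin{proof}
Assume (B). Theorem~\ref{th:converse} gives $\nu<v$. A sufficiently late tail of an undisturbed solution, extended backwards by a straight segment, serves as $\bq$.

Assume (A), and let $d_0=\sup_t\dist(\bq(t),\Gamma_t)<\infty$. Consider the one-point moving path $(s,t)\mapsto\bq(t)$. Its displacement function differs from $\ell$ by at most $\Lambda+2d_0$, so its drift speed is $\nu$. It satisfies Assumptions~\ref{as:fly} and \ref{as:speed}(b), with $\bff=0$, $\lambda=0$ and $\bw_d=\dot{\bq}/v$. Apply Theorem~\ref{th:main} to it. The quantities $\|\bp-\bq\|$ and $\dist(\bp,\Gamma_t)$ differ by at most $\Lambda+d_0$, so \eqref{eq:closing} gives \eqref{eq:tolerate}. Without disturbances $x\to0$, hence $\dist(\bp,\Gamma_t)\to0$, and eventually only following steps occur. In these steps $\ba\to0$, $\mathbf{g}\to0$ and $m\to1$. Thus $\limsup\|\bu\|\le\omega_*<\wmax$.
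\end{proof}

\section{Analytical Examples}\label{sec:examples}

The following examples are direct applications of the results above. No numerical simulation is reported.

\textit{Lemniscate around a maneuvering target --} In the scenario of \cite{jain}, $v=15$~m/s and the target has speed $3\sqrt{(\cos0.1t+1)^2+1}$~m/s. It rotates at no more than $0.101$~rad/s and carries a lemniscate that lies within $50$~m of it. All points of the path move at less than $12$~m/s, so Property~\ref{pr:drift}(iii) applies after reparameterization by arc length. The mean square of the target speed over one period is $22.5$~m$^2$/s$^2$, whence $\nu<4.75$~m/s. For any $\wmax>\omega_*$, the estimate \eqref{eq:iss} therefore holds from every initial state, for all winds up to $10.25$~m/s and any autopilot error bound below $\wmax$. This wind bound exceeds the difference between the airspeed and the top speed of the target, which is about $8.3$~m/s.

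\textit{Helix carried by a fast target --} Let $\bp_f(s,t)=(a\cos ks,\ a\sin ks,\ s\cos\gamma+Vt)$, with $a,k,V>0$, $ak=\sin\gamma$ and $0<\gamma<\pi/2$. The normal speed is $V\sin\gamma$. If $V\sin\gamma<v$, then
\[
\lambda=\sqrt{v^2-V^2\sin^2\gamma}-V\cos\gamma,\qquad \omega_*=\frac{k\lambda^2\sin\gamma}{v}.
\]
This permits $V>v$, which \cite{jain} excludes. The function $\ell$ is bounded by the pitch of the helix, so $\nu=0$. If $\wmax>\omega_*$, Theorem~\ref{th:main} applies with every wind bound below the airspeed.

\textit{Circle around a fast orbiting target --} Identify a horizontal plane with $\mathbb{C}$. Let the target be at $a_1e^{i\varpi t}$, with $0<\varpi<\wmax$, and let $\Gamma_t$ be the circle of radius $a_2$ around it. Then $\nu=0$. If $a_1\varpi>v$, Assumption~\ref{as:fly} fails where the circle is perpendicular to the target velocity. Suppose, however, that $|a_1-a_2|\le v/\varpi\le a_1+a_2$. Then some phase $\varphi$ satisfies $|a_1+a_2e^{i\varphi}|=v/\varpi$, and $\bq(t)=(a_1+a_2e^{i\varphi})e^{i\varpi t}$ meets condition (A) of Corollary~\ref{cor:one}. The undisturbed vehicle converges to the moving circle from every state in space, and the pairs that can be tolerated are exactly those with $W<v$ and $D<\wmax$. Taking $a_1=a_2$ large makes the target faster than the vehicle by any factor.

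\section{Conclusion}\label{sec:conclusion}

Under Assumptions~\ref{as:fly} and \ref{as:speed}, the regional MPF guarantee of \cite{jain} has been replaced by a global ISS estimate that respects a turn rate limit. For paths of bounded diameter, the wind margin $v-\nu$ and the autopilot margin $\wmax$ are exact, and a single approaching flight with turn rate to spare can replace flyability.

Some questions remain. The case $\omega_*=\wmax$ is not covered. For paths of unbounded diameter, the converse needs $\nu>0$ and a finite command limit, and it leaves the boundary of \eqref{eq:rect} undecided. The constants $G$ and $B$ have not been optimized and can be large near that boundary. Finally, the law samples faster on longer legs and assumes exact measurements. The margins attainable with a fixed sampling period, measurement noise or a dynamic autopilot model are not determined here.

\end{document}
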